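# Restarting a Homotopy Path: Geometric Approach to the Solution Set of Strictly Feasible Analytic Quasi-monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when the interior homotopy of Zhao and Li is stopped early and restarted from the point reached. Each restart is made at a fixed Itakura–Saito distance δ from the previous one. We consider strictly feasible quasi-monotone problems whose mapping is real analytic or, more generally, continuous, subanalytic and not identically zero on any open set. For every δ > 0 and every starting point, either the process stops on a path leading to solutions, or the restart points are bounded and approach the solution set geometrically. No properness, paramonotonicity or nondegeneracy is assumed. Examples show that the conclusion can fail without subanalyticity, without strict feasibility, or with restarts at a fixed value of the homotopy parameter.

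**Keywords:** Complementarity problems, homotopy solution paths, restarts, quasi-monotone mappings, subanalytic functions.

## 1. Introduction

We write $R^n_+$ and $R^n_{++}$ for the nonnegative and positive orthants, and $\mathbf 1$ for the vector of ones. Products, quotients, exponentials and minima of vectors are componentwise. The relation $g\asymp h$ means that $g/h$ stays between two positive constants. We put
$$\phi(t)=t-1-\log t,\qquad \ell_0(t)=e^t,\qquad \ell_{l+1}(t)=\log \ell_l(t),$$
so that $\ell_1(t)=t$.

Let $f:R^n_+\to R^n$ be continuous, and let $S$ be the solution set of the complementarity problem
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$
For a starting point $(x^0,y^0)>0$ and $\mu\in(0,1)$, Zhao and Li [19] studied the set
$$\mathcal T(\mu;x^0,y^0)=\{(x,y)>0:\ y=\mu f(x)+(1-\mu)y^0,\ \ xy=(1-\mu)x^0y^0\}, \tag{1}$$
which comes from the framework of Kojima, Megiddo and Mizuno [15]. For strictly feasible quasi-monotone problems satisfying a properness condition, they proved that these sets are nonempty and stay bounded as $\mu\to1$.

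Every point of (1) is itself an admissible starting point, and the path issuing from it is in general a new one. So one may avoid the possibly singular end $\mu=1$ by restarting:
$$(x^k,y^k)\in\mathcal T(\mu_k;x^{k-1},y^{k-1}),\qquad k=1,2,\dots \tag{2}$$
This raises two questions.

(Q₁) Is the sequence $\{x^k\}$ bounded?

(Q₂) Does it approach $S$, and how fast?

The answers depend on when one restarts. With constant $\mu_k$, the sequence can accumulate only at non-solutions, even for a strictly feasible polynomial quasi-monotone problem. We therefore put $a=x^0y^0$ and restart when
$$D(x^k,x^{k-1})=\delta,\qquad\text{where } D(x,x')=\sum_i a_i\,\phi(x_i/x_i'). \tag{3}$$
Our main result, Theorem 4.1, covers in particular all strictly feasible analytic quasi-monotone problems. For every $\delta>0$, either the last path leads to solutions, or $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$ geometrically. In the second case each coordinate decays geometrically, decays like a power of some $\ell_l(k)$, or stays away from zero.

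The iteration (2) turns out to be the Bregman proximal point method [11] with Burg's entropy. The usual analysis for variational inequalities measures the distance to a fixed solution. See [4] for paramonotone problems and [16] for a class of quasi-monotone ones. For Burg's entropy this distance is infinite at boundary solutions. One can change the kernel [1] or, for monotone operators, assume an interior solution [17]. Recent work on minimization treats boundary solutions with logarithmic barriers [7] and convergence of the iterates for definable objectives [5]. It uses an objective function, which is absent here. Local rates under second-order conditions are given in [3], and stagnation near non-solutions is studied in [6]. Steps of prescribed length go back to Dikin [8] and also appear in the ball-proximal method [13]. We know of no earlier result answering (Q₁) and (Q₂) for quasi-monotone mappings.

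We compare $x^k$ with a moving point on a curve of weighted centers, whose weights are matched to its own rates of decay. The moving point is synchronized with the iterates so that quasi-monotonicity applies at each step. Synchronization of this kind is classical in orbital stability [14], and o-minimality was applied to central paths in [12].

Section 2 gives an alternative theorem for one restart. Section 3 constructs the curve of centers, and Section 4 proves the main result. Examples are in Section 5 and conclusions in Section 6.

## 2. Alternative theorem for the existence of a restart point

**Definition 2.1.** The mapping $f$ is *quasi-monotone* if $f(z)^T(x-z)>0$ implies $f(x)^T(x-z)\ge0$ for all $x,z\in R^n_+$. It is *pseudo-monotone* if the same conclusion follows from $f(z)^T(x-z)\ge0$.

We first eliminate $y^k$. Let $\theta_k=\prod_{j\le k}(1-\mu_j)$, $\lambda_k=\mu_k/\theta_k$ and $r^k=x^k/x^{k-1}$.

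**Lemma 2.1.** *A positive sequence satisfies (2) if and only if $y^k=\theta_ka/x^k$ and*
$$\frac a{x^k}-\frac a{x^{k-1}}=\lambda_kf(x^k),\quad\text{that is,}\quad a(\mathbf 1-r^k)=\lambda_kx^kf(x^k). \tag{4}$$

*Proof.* The second equation in (1) is equivalent to $x^ky^k=\theta_ka$. Dividing the first by $\theta_k$ then gives (4). □

Given $\theta_{k-1}$, the map $\mu_k\mapsto\lambda_k$ is a bijection from $(0,1)$ onto $(0,\infty)$. We may therefore work with (4).

**Theorem 2.1.** *Let $f$ be continuous, $x^{k-1}>0$ and $\delta>0$. At least one of the following holds.*

(a) *There is a pair $(x^k,\lambda_k)>0$ satisfying (3) and (4).*

(b) *For every $\lambda_k>0$, equation (4) has a solution in $O=\{x>0:D(x,x^{k-1})<\delta\}$. As $\lambda_k\to\infty$, these solutions accumulate only at positive zeros of $f$.*

*If $f$ is quasi-monotone, there is at most one pair as in (a).*

*Proof.* The closure of $O$ is a compact subset of $R^n_{++}$. The map $G(x)=a/x^{k-1}-a/x$ has degree one on $O$. If (a) fails, then $G+\lambda f$ has no zero on $\partial O$ for any $\lambda\ge0$. By homotopy invariance [18] it has a zero in $O$. At that zero $f=-G/\lambda$, which proves (b).

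Suppose that $x\ne\tilde x$ both satisfy (a). The function $D(\cdot,x^{k-1})$ is strictly convex, has gradient $G$, and takes equal values at these points. Hence $f(x)^T(\tilde x-x)>0$ and $f(\tilde x)^T(x-\tilde x)>0$, contrary to quasi-monotonicity. □

**Definition 2.2.** The *δ-restart sequence* is obtained by taking step (a) for as long as it is possible.

If this sequence is finite, its last path leads to $S$ in the sense of (b).

**Corollary 2.1.** *If the δ-restart sequence is infinite, then*
$$\text{for every } z>0 \text{ there is } x>0 \text{ with } f(x)^T(z-x)>0. \tag{5}$$

*Proof.* By (3) and (4),
$$D(z,x^{k-1})-D(z,x^k)=\delta+\lambda_kf(x^k)^T(x^k-z).$$
If (5) failed at $z$, the nonnegative numbers $D(z,x^k)$ would decrease by at least $\delta$ at every step. □

## 3. A curve of weighted centers

In this section $f$ is continuous and quasi-monotone, and satisfies (5) and the following conditions.

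**Condition 3.1.** There is $u>0$ with $f(u)>0$.

**Condition 3.2.** The graph of $f$ over each box $[0,R]^n$ is subanalytic, and the zero set of $f$ has empty interior.

Under Condition 3.1, every mapping that is real analytic near $R^n_+$ satisfies Condition 3.2. We fix $u$ and the compact set
$$K=\{z\ge0:\ f(u)^T(z-u)\le0\}.$$

To deal with zeros of $f$, we regularize its direction field in Filippov's manner. For $z>0$, a *limit direction* at $z$ is a limit of $f(z^j)/\|f(z^j)\|$ with $z^j\to z$ and $f(z^j)\neq0$. Let $A(z)$ be the convex hull of these directions. The map $A$ is upper semicontinuous, with nonempty compact convex values.

**Lemma 3.1.** *Let $z,z'>0$ and $\xi'\in A(z')$.*

(i) *If $\xi^T(z'-z)>0$ for some $\xi\in A(z)$, then $f(z')^T(z'-z)\ge0$ and $\xi'^T(z'-z)\ge0$.*

(ii) *If $f(z)^T(z'-z)>0$, then $\xi'^T(z'-z)>0$. Consequently $0\notin A(z')$ for every $z'>0$.*

*Proof.* (i) Some limit direction $\eta=\lim f(z^j)/\|f(z^j)\|$ at $z$ satisfies $\eta^T(x-z)>0$ for all $x$ near $z'$. For such $x$ and large $j$ we have $f(z^j)^T(x-z^j)>0$, and so $f(x)^T(x-z^j)\ge0$. Thus $f(x)^T(x-z)\ge0$ for all $x$ near $z'$, which gives both assertions.

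(ii) Let $\eta$ be a limit direction at $z'$. For small $\epsilon>0$ the hypothesis still holds with $z+\epsilon\eta$ in place of $z$. Then (i) gives $\eta^T(z'-z)\ge\epsilon$. Now take convex combinations. The last assertion follows from (5). □

**Definition 3.1.** For $p>0$, a *$p$-center* is a positive point $z\in K$ such that $p/z$ is a positive multiple of an element of $A(z)$.

**Lemma 3.2.** (i) *If $c\le\sum p_i\log u_i$, there is a $p$-center $z$ with $\sum p_i\log z_i=c$.*

(ii) *If $z$ is a $p$-center, $z'$ is a $p'$-center and $\sum p_i\log(z_i/z_i')=0$, then*
$$\sum_i p_i\,\phi\Big(\frac{p_i'z_i}{p_iz_i'}\Big)\le\sum_i p_i\,\phi\Big(\frac{p_i'}{p_i}\Big). \tag{6}$$

*Proof.* (i) The set
$$E=\Big\{z>0:\ \sum p_i\log z_i\ge c,\ \ f(u)^T(z-u)\le1\Big\}$$
is compact and convex, and contains $u$. Kakutani's theorem gives $z\in E$ and $\xi\in A(z)$ with $\xi^T(x-z)\ge0$ for all $x\in E$. Taking $x=u$ and using Lemma 3.1(ii), we get $z\in K$, so the second constraint is inactive. Since $\xi\ne0$, the first is active and $\xi$ is a positive multiple of $p/z$.

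(ii) We may assume $z\ne z'$. Then
$$\sum p_i(z_i'/z_i-1)>\sum p_i\log(z_i'/z_i)=0.$$
Lemma 3.1(i) gives $\sum p_i'(z_i/z_i'-1)\le0$. This sum is the left side of (6) minus the right side. □

From now on *definable* means globally subanalytic. We use four standard facts [9, 10].

- **(F1)** First-order formulas in definable sets give definable sets. A definable family of nonempty sets has a definable selection.
- **(F2)** Let $g(s_0,s')>0$ be definable and, for each $s'$, defined for all large $s_0$. Then $g(s_0,s')\sim b(s')s_0^{\beta(s')}$ as $s_0\to\infty$, where $b>0$ and $\beta$ takes finitely many rational values.
- **(F3)** A function on a half-line composed of definable functions, $\exp$ and $\log$ is eventually continuous and monotone.
- **(F4)** If continuous definable functions $g,h\ge0$ on a compact set have the same zeros, then $g\le Ch^\omega$ for some $C,\omega>0$.

By (F1), the set of pairs $(p,z)$ such that $z$ is a $p$-center is definable.

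A *region* is a set
$$U_C=\{(s_0,\dots,s_m):\ s_m>C,\ \ s_{l-1}>s_l^C\ (1\le l\le m)\},\qquad C>1.$$
If a monomial $s^\beta=\prod s_l^{\beta_l}$ is $\asymp1$ on a region, then $\beta=0$. To see this, let $s_0\to\infty$, then $s_1\to\infty$, and so on. The next lemma is a standard consequence of (F2).

**Lemma 3.3.** *If $g>0$ is definable on a region, there are $\beta$ and $c>0$ such that $\sup_{U_C}|g/s^\beta-c|\to0$ as $C\to\infty$.*

*Proof.* The case $m=0$ is (F2). For $m\ge1$, apply (F2) with $s'=(s_1,\dots,s_m)$. Add a constant to the finite-valued function $\beta(s')$ to make it positive. By induction it is asymptotic to a multiple of a monomial, which must be trivial. Hence $\beta(s')$ equals a constant $\beta_0$ on a region.

Choose a definable $R(s')\ge1$ such that $|g/(b\,s_0^{\beta_0})-1|\le1/s_m$ whenever $s_0>R(s')$. By induction, $R\le s_1^C$ on a region, and $b$ is asymptotic to a multiple of a monomial. The assertion follows. □

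**Theorem 3.1.** *There is $\gamma\in R^n_+$ with $\sum\gamma_i=1$, depending only on $f$, with the following property. For every $a>0$ and $\delta>0$ there are a partition $N_0,\dots,N_m,B$ of the indices, numbers $\alpha_i>0$ for $i\notin B$, and continuous curves $z(t),q(t)>0$, $t\ge T$, such that:*

(i) *$z(t)$ is an $aq(t)$-center.*

(ii) *$N_0=\{i:\gamma_i>0\}$ and $\sum_{N_0}a_i\phi(e^{-\alpha_i})=\delta$. Also $\alpha_i>\gamma_i\delta/\max_ja_j$ on $N_0$.*

(iii) *$z_i=c_i(t)\,\ell_l(t)^{-\alpha_i}$ on $N_l$ and $z_i=c_i(t)$ on $B$, where each $\log c_i$ is bounded and monotone.*

(iv) *$q_i=1-e^{-\alpha_i}$ on $N_0$, and $q_i=\alpha_i(\log\ell_l)'$ on $N_l$ for $l\ge1$. On $B$, which may be empty, $q_i$ is decreasing and integrable.*

*Proof.* By Lemma 3.2(i) and (F1), for large $s_0$ there is a definable choice of $\mathbf 1$-centers $z^0(s_0)$ with $\prod z_i^0=1/s_0$. Since $K$ is bounded, $z_i^0\asymp s_0^{-\gamma_i}$ with $\gamma\ge0$ and $\sum\gamma_i=1$. Choose $\nu>0$ with $\sum a_i\phi(e^{-\nu\gamma_i})=\delta$, and put $\alpha_i=\nu\gamma_i$ on $N_0=\{i:\gamma_i>0\}$. As $\phi(e^{-\alpha})<\alpha$ for $\alpha>0$, assertion (ii) holds.

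We construct the other sets inductively. Write $\pi_0=1$ and $\pi_l=1/(s_1\cdots s_l)$. Put $b_i=a_i(1-e^{-\alpha_i})$ on $N_0$, and $b_i=a_i\alpha_i$ on $N_l$ for $l\ge1$. At stage $m$, let $B_m$ be the complement of $N_0\cup\dots\cup N_m$, and define
$$p_i^m=b_i\pi_l\quad(i\in N_l,\ l<m),\qquad p_i^m=\pi_m\quad(i\in N_m\cup B_m).$$
The induction hypothesis is that there is a definable $p^m$-center $z^m(s_0,\dots,s_m)$ on a region, with
$$z_i^m\asymp s_0^{-\gamma_i}\ \text{ on }N_0,\qquad z_i^m\asymp s_l^{-\alpha_i}\ \text{ on }N_l\ (1\le l\le m),\qquad z_i^m\asymp1\ \text{ on }B_m. \tag{7}$$
It holds for $m=0$.

Introduce $s_{m+1}$ and let $p=p^{m+1}$, which equals $\pi_{m+1}$ on all of $B_m$. These weights are bounded, and are constant on $N_0$. Hence $\sum p_i\log(z_i^m/u_i)\to-\infty$ as $s_0\to\infty$. On a region, Lemma 3.2 therefore gives a $p$-center $z$ satisfying (6) with $z'=z^m$ and $p'=p^m$. The right side of (6) is
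$$\pi_m\sum_{N_m}b_i\phi(1/b_i)+|B_m|\,\pi_{m+1}\phi(s_{m+1})=O(\pi_m).$$
Each term on the left is nonnegative. For $i\notin B_m$, the ratio $p_i'/p_i$ is constant and $\pi_m=O(p_i)$. For $i\in B_m$, we get $\phi(s_{m+1}z_i/z_i^m)=O(s_{m+1})$. Thus, for some constant $C$,
$$C^{-1}\le z_i/z_i^m\le C\quad(i\notin B_m),\qquad z_i\ge e^{-Cs_{m+1}}\quad(i\in B_m). \tag{8}$$

The $p$-centers satisfying the first part of (8) form a definable family. Select $z^{m+1}$ from it definably, so that $\min_{B_m}z_i$ is at least half its supremum over the family. If $B_m$ is empty, any definable selection will do.

For $i\in B_m$, Lemma 3.3 gives $z_i^{m+1}\asymp s^\beta$ on a region. This coordinate is bounded and is at least $\frac12e^{-Cs_{m+1}}$. Fixing $s_{m+1}$ and varying the other variables, we get $\beta_0=\dots=\beta_m=0$. Boundedness then gives $\beta_{m+1}\le0$. If $\beta_{m+1}<0$, put $i$ in $N_{m+1}$ with $\alpha_i=-\beta_{m+1}$. This proves (7) at stage $m+1$.

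Stop at the first $m$ with $N_{m+1}=\emptyset$, so that $m\le n-1$, and put $B=B_m$. Define $z(t)$ and $aq(t)$ by substituting
$$s=\big(e^{\nu t},\ell_1(t),\dots,\ell_m(t),\ell_{m+1}(t)^2\big)$$
into $z^{m+1}$ and $p^{m+1}$. This point lies in any given region for large $t$. Along it, $\pi_l=(\log\ell_l)'$ for $l\le m$, while $\pi_{m+1}=\ell_{m+1}'/\ell_{m+1}^2$ is decreasing and integrable. So (i) and (iv) hold. Assertion (iii) and continuity follow from (7) and (F3). □

## 4. Quasi-monotone problem

The following inequality explains the choice of the rule (3).

**Lemma 4.1.** *Let $\alpha,r>0$, $\Delta\ge0$ and $q=1-e^{-\alpha}$. Then*
$$\Delta\phi(r)+2\sqrt{\Delta qr(e^{\Delta\alpha}-1)}-\Delta q-\Delta\alpha\ \ge\ \Delta e^{-\alpha}\phi(re^\alpha)+\Delta(\Delta-1)\phi(e^{-\alpha}).$$

*Proof.* We may assume $\Delta>0$. The function $I(\Delta)=\int_0^\alpha e^{\Delta t}dt$ is log-convex, with $I(1)=qe^\alpha$ and $(\log I)'(1)=\alpha/q-1$. Hence
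$$\begin{aligned}2\sqrt{qrI(\Delta)}&\ge2q\exp\tfrac12\big[\log r+\alpha+(\alpha/q-1)(\Delta-1)\big]\\&\ge q(2+\log r+\alpha)+(\alpha-q)(\Delta-1).\end{aligned}$$
Add $\phi(r)-q-\alpha$ and multiply by $\Delta$. The result follows from the identities $\alpha-q=\phi(e^{-\alpha})$ and
$$\phi(r)+q(\log r+\alpha)+q-\alpha=e^{-\alpha}\phi(re^\alpha).\qquad\square$$

**Lemma 4.2.** *Let $f$ be continuous and quasi-monotone and satisfy Conditions 3.1 and 3.2. Suppose that the δ-restart sequence is infinite, and take $z(t)$ from Theorem 3.1. Put $r_i^*=e^{-\alpha_i}$ on $N_0$ and $r_i^*=1$ elsewhere. Then $r^k\to r^*$, and there are $t_k$ with $t_k/k\to1$ such that $x_i^k\asymp z_i(t_k)$ for all $i$.*

*Proof.* Theorem 3.1 applies by Corollary 2.1. Enlarge $T$ so that $q_i(t)\le1/4$ for $i\notin N_0$. The function
$$\psi_k(t)=\sum_ia_iq_i(t)\big(x_i^k/z_i(t)-1\big)$$
tends to $+\infty$ with $t$. Define
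$$t_0=T,\qquad t_k=\inf\{t\ge t_{k-1}:\psi_k(t)>0\},\qquad\Delta_k=t_k-t_{k-1}.$$
Lemma 3.1(i) and continuity give
$$f(x^k)^T(x^k-z(t_k))\ge0,\qquad\Delta_k\psi_k(t_k)=0. \tag{9}$$

We estimate $V_k=D(z(t_k),x^k)$. Below, $\epsilon_k$ denotes a nonnegative summable sequence that may change from line to line. Fix $k$, and abbreviate $\Delta=\Delta_k$, $r=r^k$, $q=q(t_k)$ and $v=z(t_k)/x^k$. Put
$$\sigma_i=\alpha_i\log\frac{\ell_l(t_k)}{\ell_l(t_{k-1})}\ \text{ on }N_l,\qquad\sigma_i=0\ \text{ on }B,\qquad W=D(z(t_k)e^\sigma,x^{k-1}).$$
The ratio of $z_i(t_k)e^{\sigma_i}$ to $z_i(t_{k-1})$ is $c_i(t_k)/c_i(t_{k-1})$. Its logarithm is absolutely summable in $k$ by Theorem 3.1(iii). Since $\phi(we^h)-\phi(w)=w(e^h-1)-h$ and $w\le2\phi(w)+2$, we obtain
$$W\le V_{k-1}+\epsilon_k(1+V_{k-1}). \tag{10}$$

On the other hand,
$$W-V_k=\sum_ia_i\big[v_i(r_ie^{\sigma_i}-1)-\log r_i-\sigma_i\big].$$
By (4), (9) and (3),
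$$\sum a_i(1-r_i)(1-v_i)\ge0,\qquad\Delta\sum a_iq_i(1/v_i-1)=0,\qquad(\Delta-1)\Big(\sum a_i\phi(r_i)-\delta\Big)=0.$$
Subtracting the first expression and adding the other two, we get
$$W-V_k\ge(1-\Delta)\delta+\sum_ia_i\big[\Delta\phi(r_i)+v_ir_i(e^{\sigma_i}-1)+\Delta q_i/v_i-\Delta q_i-\sigma_i\big].$$
By the arithmetic–geometric mean inequality, the bracket is at least
$$L_i=\Delta\phi(r_i)+2\sqrt{\Delta q_ir_i(e^{\sigma_i}-1)}-\Delta q_i-\sigma_i.$$

For $i\in N_0$ we have $\sigma_i=\Delta\alpha_i$. Lemma 4.1 and Theorem 3.1(ii) give
$$(1-\Delta)\delta+\sum_{N_0}a_iL_i\ge\delta(\Delta-1)^2+\Delta\sum_{N_0}a_ir_i^*\phi(r_i/r_i^*).$$

For $i\in N_l$ with $l\ge1$, the number $\sigma_i$ is the integral of the decreasing function $q_i(t)$ over $[t_{k-1},t_k]$. So $\Delta q_i\le\sigma_i\le\Delta q_i(t_{k-1})$. Write $h_{ik}=q_i(t_{k-1})-q_i(t_k)$. Using $2(\sqrt{r_i}-1)\ge\log r_i$, we find
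$$L_i\ge\Delta\big[\phi(r_i)+q_i\log r_i-h_{ik}\big]\ge\Delta\big[\tfrac12\phi(r_i)-2q_i^2-h_{ik}\big].$$
The last step holds because $\frac12\phi(r)+q_i\log r$ is minimal at $r=1-2q_i$, where it is at least $-2q_i^2$. Moreover,
$$\sum_kh_{ik}<\infty,\qquad\sum_k\Delta_kq_i(t_k)^2\le\int_T^\infty q_i^2<\infty.$$

For $i\in B$ we have $L_i=\Delta\phi(r_i)-\Delta q_i$, and $\sum_k\Delta_kq_i(t_k)\le\int_T^\infty q_i<\infty$.

Combining these estimates with (10), we obtain a constant $c>0$ such that
$$V_k+\delta(\Delta_k-1)^2+c\,\Delta_kD(r^k,r^*)\le V_{k-1}+\epsilon_k(1+\Delta_k+V_{k-1}).$$
Now $\Delta_k\le2+(\Delta_k-1)^2$, and $\epsilon_k\le\delta/2$ for large $k$. For such $k$,
$$V_k+\tfrac\delta2(\Delta_k-1)^2+c\,\Delta_kD(r^k,r^*)\le(1+\epsilon_k)V_{k-1}+3\epsilon_k.$$
It follows that $V_k$ is bounded and that the other two terms on the left are summable. Hence $x_i^k\asymp z_i(t_k)$, $\Delta_k\to1$ and $r^k\to r^*$. □

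We can now answer (Q₁) and (Q₂).

**Theorem 4.1.** *Let $f:R^n_+\to R^n$ be continuous and quasi-monotone and satisfy Conditions 3.1 and 3.2. There is $\kappa>0$, depending only on $f$, such that for every $(x^0,y^0)>0$ and every $\delta>0$ the following alternative holds. Either the δ-restart sequence is finite, and its last path leads to $S$ as in Theorem 2.1(b), or it is infinite and has these properties.*

(i) *It is bounded, and*
$$\operatorname{dist}(x^k,S)=O\Big(\exp\big(-\kappa\delta k/\max_ix_i^0y_i^0\big)\Big).$$

(ii) *The indices split into sets $N_0\ne\emptyset,N_1,\dots,N_m,B$, with exponents $\alpha_i>0$ for $i\notin B$, such that*
$$x_i^k/x_i^{k-1}\to e^{-\alpha_i}\ \text{ on }N_0,\qquad x_i^k\asymp\ell_l(k)^{-\alpha_i}\ \text{ on }N_l\ (l\ge1),\qquad x_i^k\asymp1\ \text{ on }B.$$

*Proof.* Suppose that the sequence is infinite. Boundedness and (ii) follow from Lemma 4.2, since $\ell_l(t_k)\sim\ell_l(k)$ for $l\ge1$. In particular, $1/x_i^k=O(k^C)$ for $i\notin N_0$ and some $C$.

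For $j\in N_0$, equation (4) gives
$$\lambda_kx_j^kf_j(x^k)\to a_j(1-e^{-\alpha_j})>0.$$
So $f_j(x^k)>0$ for large $k$. Since $f(x^k)$ is bounded, we also have $1/\lambda_k=O(x_j^k)$. For $i\notin N_0$, the same equation then gives
$$|f_i(x^k)|=\frac{a_i|1-r_i^k|}{\lambda_kx_i^k}=O(k^Cx_j^k).$$
Let $\gamma_*=\min_{N_0}\gamma_j$. The strict inequality in Theorem 3.1(ii) yields
$$\|\min(x^k,f(x^k))\|=O\Big(\exp\big(-\gamma_*\delta k/\max_ia_i\big)\Big). \tag{11}$$
In particular, all accumulation points lie in $S$.

Next,
$$\lambda_kf(x^k)^T(x^k-u)=\sum_ia_i(1-r_i^k)(1-u_i/x_i^k)\to-\infty,$$
because the terms in $N_0$ tend to $-\infty$ geometrically and the others grow at most polynomially. By quasi-monotonicity, $x^k\in K$ for large $k$.

Apply (F4) on $K$ to $\operatorname{dist}(x,S\cap K)$ and $\|\min(x,f(x))\|$. Together with (11), this proves (i) with $\kappa=\omega\gamma_*$. □

For pseudo-monotone $f$, the requirement on the zero set in Condition 3.2 can be omitted. Indeed, a positive zero then violates (5), so the sequence is finite.

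## 5. Examples

We use the following extension theorem [2]. Suppose that values $\Phi(x)$ and vectors $G(x)$ are given on a set $E$, and that for some $M>0$,
$$\Phi(x)-\Phi(y)-G(y)^T(x-y)\ge\|G(x)-G(y)\|^2/(2M)\qquad(x,y\in E). \tag{12}$$
Then the convex envelope of
$$x\mapsto\inf_{y\in E}\{\Phi(y)+G(y)^T(x-y)+\tfrac M2\|x-y\|^2\}$$
extends $\Phi$ and has a Lipschitz gradient extending $G$. The formula shows that semialgebraic data have a semialgebraic extension.

**Example 5.1 (a constant parameter can fail).** *For each $\mu\in(0,1)$ there are a strictly feasible polynomial mapping, pseudo-monotone on $R^5_+$, and a bounded sequence (2) with $\mu_k\equiv\mu$ that has no accumulation point in $S$.*

Let $\theta=1-\mu$ and $\tau=\sqrt\theta$. The function $h(t)=1-\tau(1+\theta)t+\theta t^2$ has $h'(1)=-\tau(1-\tau)^2<0$. So we can fix $\eta\in(\tau,1)$ with $h(\eta)>h(1/\eta)$. Let $(\xi_k,w_k)$ be $(2,1)$ for even $k$ and $(1,\eta)$ for odd $k$. For large $L$, define the 2-periodic sequences
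$$\rho_k=w_k(w_k-\tau w_{k-1})\frac{L+\xi_k}L,\qquad T_k=\frac{\rho_k+\theta\rho_{k-1}}{1-\theta^2},\qquad\bar\xi_k=\frac{\rho_k\xi_k+\theta\rho_{k-1}\xi_{k-1}}{\rho_k+\theta\rho_{k-1}}.$$
Choose $b_\pm$ with $1<b_-<\bar\xi_k<b_+<2$ for all $k$, and set
$$g(x)=\Big(x_3+x_4-x_5-\frac{x_2^2}{(L+x_1)^2},\ \ \frac{2x_2}{L+x_1},\ \ L-x_1,\ \ b_+-x_1,\ \ x_1-b_-\Big).$$
This is the gradient of the convex function $x_2^2/(L+x_1)$ plus an affine map with skew-symmetric matrix. So $g$ is monotone on $R^5_+$. It is strictly feasible: take $x_1\in(b_-,b_+)$ and $x_3$ large.

Put $f=\rho(x_1)g/\mu$, where
$$\rho(t)=(L+t)^2\big[A_0(t-1)^2+A_1(t-2)^2\big]$$
and $A_0,A_1>0$ are chosen so that $\rho(\xi_k)=\rho_k$. Then $f$ is polynomial, pseudo-monotone and strictly feasible. The right side of (4) becomes $\theta^{-k}\rho_kg(x^k)$.

Its last four equations hold with $a_2=2/L$ and
$$x_1^k=\xi_k,\qquad x_2^k=\frac{\tau^k}{w_k},\qquad x_j^k=\frac{a_j\theta^k}{T_k\,g_j(\bar\xi_k)}\quad(j=3,4,5).$$
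The first equation gives two linear conditions on $a_1,a_3,a_4,a_5$. For $a_4=a_5=0$ they read
$$a_3+(-1)^ka_1\frac{T_k(L-\bar\xi_k)}{2\rho_k}=F_k:=\frac{T_k(L-\bar\xi_k)}{w_k^2(L+\xi_k)^2},\qquad k=0,1.$$
As $L\to\infty$, we have $F_0/F_1\to h(\eta)/h(1/\eta)>1$. For large $L$ this nonsingular system therefore has a solution $a_1,a_3>0$, which stays positive for small $a_4,a_5>0$.

Take $y^0=a/x^0$. The two accumulation points have $x_1=2$ and $x_1=1$, where $f_4<0$ and $f_5<0$ respectively. The sets (1) may be multivalued here, and the example concerns one admissible selection.

**Example 5.2 (subanalyticity is needed).** *There is a strictly feasible, monotone, Lipschitz mapping on $R^5$ such that, for every $\delta>0$, some δ-restart sequence is infinite and bounded and has no accumulation point in $S$.*

Let $\zeta_k=(-1)^k$. At the points $(\zeta_k,2^{-k})$, $k\ge0$, prescribe
$$\Phi=300\cdot4^{-k},\qquad G=(-33\zeta_k4^{-k},\ 600\cdot2^{-k}).$$
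For indices $j\ne k$, the left side of (12) is at least
$$300(2^{-j}-2^{-k})^2-66\cdot4^{-k}\ge36(2^{-j}-2^{-k})^2.$$
The gradients differ by $O(|2^{-j}-2^{-k}|)$, so (12) holds. Extend $\Phi$ to $R^2$, and define
$$\begin{aligned}f(x)={}&\nabla\big[\Phi(x_1-x_2,x_5)+\tfrac12\max(0,x_1+x_2-3)^2\big]\\&+\big(4x_3-4x_4,\ \ 4x_4-4x_3,\ \ 3-4x_1+4x_2,\ \ 3+4x_1-4x_2,\ \ 0\big).\end{aligned}$$
This mapping is monotone and Lipschitz. Convexity gives $\Phi(0,x_5)\to\infty$ as $x_5\to\infty$. So a strictly feasible point is obtained by taking first $x_5$ large and then $x_1=x_2$ large.

Substitution verifies (4) for $a=(10,10,36,36,6000)$, $\lambda_k=5\cdot4^k$ and
$$x^k=\Big(\frac{3+\zeta_k}2,\ \frac{3-\zeta_k}2,\ \frac{5+4\zeta_k}{4^k},\ \frac{5-4\zeta_k}{4^k},\ \frac1{2^k}\Big).$$
By symmetry $D(x^k,x^{k-1})$ is constant. Scaling $a$ and $\lambda_k$ by the same factor makes it equal to any given $\delta$. At each accumulation point, either $f_3=-1$ or $f_4=-1$.

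**Example 5.3 (solvability cannot replace strict feasibility).** The mapping $f(x)=(-x_2,1+x_1)$ is monotone, and $0\in S$. It has no zero in $R^2_+$, so every δ-restart sequence is infinite. By (4), $x_1^k$ increases and
$$a_2(1-r_2^k)=a_1(r_1^k-1)(1+1/x_1^k).$$
If $x_1^k$ were bounded, then $r^k\to\mathbf 1$, contrary to (3). Hence $x_1^k\to\infty$.

**Example 5.4 (all $n$ scales occur).** Put $\Phi_0=0$ and $\Phi_j=x_j^2/(2-\Phi_{j-1})$. On $[0,1]^n$ these functions take values in $[0,1]$. They are smooth and convex near this box, because $x^2/(2-t)$ is jointly convex and nondecreasing in $t<2$.

Condition (12) holds for $\Phi_n$ on the box when $M$ is large. To see this, take a gradient step of size $1/M$ from $x$ for the nonnegative function $\Phi_n-\Phi_n(y)-\nabla\Phi_n(y)^T(\cdot-y)$. Let $f$ be the gradient of the extension. It is semialgebraic and monotone, and it is positive on $(0,1]^n$.

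Start at $x^0=\mathbf 1$, and minimize $\Phi_n$ subject to $x\le x^{k-1}$ and $D(x,x^{k-1})\le\delta$. Since $f>0$, the optimality conditions force $x<x^{k-1}$ and give (3) and (4). So the δ-restart sequence is infinite and stays in the box.

The chain rule gives
$$\frac{x_{j-1}f_{j-1}}{x_jf_j}=\frac{\Phi_{j-1}}{2-\Phi_{j-1}}\asymp x_{j-1}^2.$$
By (3) the ratios $r_j^k$ stay away from zero, so (4) yields
$$(x_{j-1}^k)^{-2}-(x_{j-1}^{k-1})^{-2}\asymp-\log r_j^k.$$
Summing, $(x_{j-1}^k)^{-2}\asymp1+\log(1/x_j^k)=O(k)$. Thus $N_0=\{n\}$ in Theorem 4.1, and induction gives
$$x_{n-l}^k\asymp\ell_l(k)^{-1/2},\qquad l=1,\dots,n-1.$$

## 6. Conclusions

For strictly feasible analytic quasi-monotone problems, restarting the homotopy (1) at any fixed Itakura–Saito distance either ends on a path to solutions or approaches the solution set geometrically. The proof rests on the curve of centers in Theorem 3.1 and the inequality in Lemma 4.1. The rate counts exact restarts and does not bound the work needed to trace each piece. We have not proved that the coordinates in $B$ converge. Example 5.4 shows that, even when the whole sequence converges, its distance to the limit can decay as slowly as a power of an iterated logarithm.
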